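# Semi-Infinite Optimization over a Convex Set: A Characterization of Lipschitz Stability under Convex Function Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex semi-infinite problems in $\mathbb R^n$ with a compact metric index set and a fixed closed convex constraint set $\Omega$. The objective and constraint functions vary among all finite convex functions, with uniform convergence on compact sets. We prove that the solution map is pseudo-Lipschitz if and only if the Slater constraint qualification and a counting condition hold. The latter compares the number of indices in the optimality conditions with the dimensions of nearby normal cones to $\Omega$. The sufficient condition of Huy and Yao turns out to be the special case of a solution interior to $\Omega$. In the same setting, pseudo-Hölder continuity of any order above $1/2$ implies Lipschitz continuity, and the threshold $1/2$ is sharp. We also characterize the remaining Hölder orders, as well as the pseudo-Lipschitz property of linear problems over $\Omega$ with all coefficients perturbed.

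**Keywords** Convex programming · Semi-infinite optimization · Solution map · Lipschitz stability · Hölder stability · Nürnberger condition

## 1 Introduction

Let $(T,\rho)$ be a nonempty compact metric space and let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex. The parameter space $P$ consists of all pairs $p=(f,g)$, where $f:\mathbb R^n\to\mathbb R$ is convex, $g:\mathbb R^n\times T\to\mathbb R$ is continuous, and each $g_t:=g(\cdot,t)$ is convex. With $p\in P$ we associate the problem

$$(\mathrm{CSI})_p:\quad \min f(x)\quad\text{subject to } x\in\mathcal C(p):=\{x\in\Omega\mid g_t(x)\le0\ \ \forall t\in T\}.$$

Its solution set is $\mathcal S(p)$, and $T_p(x):=\{t\in T\mid g_t(x)=0\}$. The *Slater constraint qualification* (SCQ) holds at $p$ if some $\hat x\in\Omega$ satisfies $g_t(\hat x)<0$ for all $t\in T$.

Fix $p^0=(f^0,g^0)$ and $x^0\in\mathcal S(p^0)$. Huy and Yao [10, Theorem 3.1] proved that $\mathcal S$ is pseudo-Lipschitz at $(p^0,x^0)$ under SCQ and the following condition, where $N_\Omega$ denotes the normal cone.

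**(H)** For every $T_0\subset T_{p^0}(x^0)$ with $|T_0|<n$,
$$-\partial f^0(x^0)\cap\Big[\operatorname{cone}\Big(\bigcup_{t\in T_0}\partial g^0_t(x^0)\Big)+N_\Omega(x^0)\Big]=\emptyset .$$

Conditions of this type go back to Nürnberger [13]. Cánovas, Klatte, López and Parra [7] considered $\Omega=\mathbb R^n$ and canonical perturbations, that is, linear perturbations of the objective and perturbations of the right-hand sides. They showed that SCQ and (H) are sufficient for convex problems and necessary for linear ones, but not necessary for convex problems in general. In that framework, the stability of the optimality conditions under (H) was analyzed in [5], and the Lipschitz modulus in [4, 6]. More recently, Cánovas, Fukushima and Parra [3] characterized the pseudo-Lipschitz property and computed its modulus, without (H), for canonically perturbed convex quadratic programs. To our knowledge, no characterization is available for convex function perturbations over a general set $\Omega$.

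Our goal is to give one. It requires a different condition, because SCQ and (H) can hold together only if $x^0\in\operatorname{int}\Omega$ (Remark 3.1). For $x\in\Omega$ and $j=0,\dots,n$, put

$$N^j_\Omega(x):=\Big\{\lim_{k\to\infty}v^k\ \Big|\ x^k\in\Omega,\ x^k\to x,\ v^k\in N_\Omega(x^k),\ \dim N_\Omega(x^k)\le j\Big\}.\tag{1}$$

Constant sequences are allowed. These sets, which may be empty, increase with $j$ and are contained in $N_\Omega(x)$. We weaken (H) as follows.

**(N)** For every $T_0\subset T_{p^0}(x^0)$ with $|T_0|<n$,
$$-\partial f^0(x^0)\cap\Big[\operatorname{cone}\Big(\bigcup_{t\in T_0}\partial g^0_t(x^0)\Big)+N^{\,n-1-|T_0|}_\Omega(x^0)\Big]=\emptyset .$$

The main result, Theorem 3.1, states that SCQ and (N) are necessary and sufficient for $\mathcal S$ to be pseudo-Lipschitz at $(p^0,x^0)$. No smoothness, polyhedrality or interiority is assumed of $\Omega$. The same two conditions are equivalent to pseudo-continuity with some modulus $o(\sqrt s)$. They also imply that the solution is locally unique and locally independent of $f$, a phenomenon known under (H) for canonical perturbations [5]. Stability estimates of order $1/2$ are classical under quadratic growth [2]. Theorem 3.1 shows that, on $P$, such an estimate can be improved only if the solution map is Lipschitz.

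Section 2 contains auxiliary results. Section 3 contains the main theorem, a characterization of every Hölder order, and examples. In Sect. 4 we treat linear problems over $\Omega$ with all coefficients perturbed, a case raised at the end of [10, Sect. 4].

## 2 Preliminaries and Auxiliary Results

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the open unit ball. Conical hulls are convex, $\operatorname{cone}\emptyset=\{0\}$, and $d(x,\emptyset)=+\infty$. The projection $\Pi$ onto $\Omega$ is nonexpansive, and $y=\Pi(z)$ if and only if $y\in\Omega$ and $z-y\in N_\Omega(y)$. By (1), the graph of $N^j_\Omega$ is the closure of a subset of $\operatorname{gph}N_\Omega$, so it is closed.

We use the metric of [10]. Fix compact sets $K_m\subset\operatorname{int}K_{m+1}$ whose union is $\mathbb R^n$, and set

$$\delta_m(f,\bar f):=\max_{K_m}|f-\bar f|,\qquad \sigma(f,\bar f):=\sum_{m=1}^\infty\frac1{2^m}\frac{\delta_m(f,\bar f)}{1+\delta_m(f,\bar f)},$$

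$$\sigma_\infty(g,\bar g):=\sup_{t\in T}\sigma(g_t,\bar g_t),\qquad d_\infty(p,\bar p):=\max\{\sigma(f,\bar f),\sigma_\infty(g,\bar g)\}.$$

Convergence in $P$ is uniform convergence on compact subsets of $\mathbb R^n$ and of $\mathbb R^n\times T$. In particular, SCQ is an open condition. The definitions give $\sigma(f,\bar f)\le\sup_{\mathbb R^n}|f-\bar f|$ and

$$\delta_m(f,\bar f)\le2^{m+1}\sigma(f,\bar f)\quad\text{whenever }\sigma(f,\bar f)\le2^{-m-1}.\tag{2}$$

Let $P_{\rm lin}\subset P$ consist of the parameters with $f$ linear and all $g_t$ affine. In this section $Q$ stands for either $P$ or $P_{\rm lin}$.

**Definition 2.1** A *gauge* is a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\lim_{s\downarrow0}\omega(s)=0$. The map $\mathcal S|_Q$ is *pseudo-continuous with gauge $\omega$* at a point $(p^0,x^0)$ of its graph if there are open neighborhoods $U\subset Q$ of $p^0$ and $V$ of $x^0$ such that

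$$d(x,\mathcal S(\bar p))\le\omega(d_\infty(p,\bar p))\qquad\forall p,\bar p\in U,\ x\in\mathcal S(p)\cap V.\tag{3}$$

It is *pseudo-Hölder of order* $\theta\in\,]0,1]$ if one can take $\omega(s)=\ell s^\theta$. For $\theta=1$ it is called *pseudo-Lipschitz*.

**Definition 2.2** Let $x\in\mathcal C(p)$. A *KKT tuple* of length $q\ge0$ for $(p,x)$ is a family $\kappa=(u,v,(t_i,u_i,\lambda_i)_{i=1}^q)$ with

$$u\in\partial f(x),\quad v\in N_\Omega(x),\quad t_i\in T_p(x),\quad u_i\in\partial g_{t_i}(x),\quad\lambda_i\ge0,\quad u+\sum_{i=1}^q\lambda_iu_i+v=0.$$

Indices may repeat and multipliers may vanish.

If a KKT tuple exists, then $x\in\mathcal S(p)$. Under SCQ, every solution has a KKT tuple of length at most $n$, by [10, Lemma 3.1] and Carathéodory's theorem. We view such tuples as points of the metrizable space $Z$, the disjoint union of the spaces $\mathbb R^{2n}\times(T\times\mathbb R^n\times\mathbb R)^q$ for $q=0,\dots,n$.

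**Lemma 2.1** *Let SCQ hold at $p=(f,g)$.*

(a) *If $(p^k,x^k)\to(p,x)$ and $\kappa^k\in Z$ is a KKT tuple for $(p^k,x^k)$, then a subsequence of $\{\kappa^k\}$ converges to a KKT tuple for $(p,x)$.*

(b) *If $\mathcal S(p)=\{x\}$ and $\varepsilon>0$, then $\emptyset\ne\mathcal S(p')\subset x+\varepsilon\mathbb B$ for all $p'$ near $p$.*

*Proof* (a) The convex functions $f^k$ and $g^k_t$ are uniformly bounded on a ball around $x$, so the subgradients $u^k,u_i^k$ are bounded. There are $\hat x\in\Omega$ and $\gamma>0$ with $g_t^k(\hat x)\le-\gamma$ for all $t$ and all large $k$. Then
$$\gamma\sum_i\lambda_i^k\le-\sum_i\lambda_i^k\langle u_i^k,\hat x-x^k\rangle=\langle u^k+v^k,\hat x-x^k\rangle\le\langle u^k,\hat x-x^k\rangle .$$
Hence the $\lambda_i^k$, and therefore the $v^k$, are bounded. Feasibility and all the relations in Definition 2.2 pass to the limit along a convergent subsequence.

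(b) Let $\Sigma:=\{y\in\Omega\mid\|y-x\|=\varepsilon\}$. By compactness and uniqueness of the solution, there is $\gamma>0$ with $\max\{f(y)-f(x),\max_tg_t(y)\}>2\gamma$ on $\Sigma$. Moving a Slater point toward $x$, we obtain a Slater point $\hat x\in x+\varepsilon\mathbb B$ with $f(\hat x)<f(x)+\gamma$.

For $p'=(f',g')$ near $p$, we have $\hat x\in\mathcal C(p')$ and $f'(y)>f'(\hat x)$ for all $y\in\Sigma\cap\mathcal C(p')$. By convexity, this inequality extends to all $y\in\mathcal C(p')$ with $\|y-x\|\ge\varepsilon$. The assertion follows. □

The next lemma adapts a known argument based on linear perturbations of the objective; compare [11, Corollary 4.7].

**Lemma 2.2** *If (3) holds, then SCQ holds at $p^0$ and*
$$\|x-\bar x\|\le\omega(d_\infty(p,\bar p))\qquad\forall p,\bar p\in U,\ x\in\mathcal S(p)\cap V,\ \bar x\in\mathcal S(\bar p)\cap V.\tag{4}$$

*Proof* By (3), $\mathcal S(f^0,g^0+\varepsilon)\neq\emptyset$ for small $\varepsilon>0$, which gives SCQ.

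Let $p=(f,g)\in U$, $x\in\mathcal S(p)\cap V$ and $y\in\mathcal S(p)$. Put $p_\varepsilon:=(f+\varepsilon\langle x-y,\cdot\rangle,g)$. Every $z\in\mathcal S(p_\varepsilon)$ satisfies $\langle x-y,z\rangle\le\langle x-y,y\rangle$, and hence $\|x-z\|\ge\|x-y\|$. Thus $\|x-y\|\le\omega(d_\infty(p,p_\varepsilon))\to0$ as $\varepsilon\downarrow0$. So $\mathcal S(p)$ is a singleton whenever it meets $V$, and (4) follows from (3). □

We now show that it is enough to compare solutions whose KKT tuples are close to each other. The idea of joining local estimates along a segment of parameters appears in Hager [9].

**Lemma 2.3** *Let SCQ hold at $p^0\in Q$ and let $x^0\in\mathcal S(p^0)$. Let $\Delta(p,\bar p)$ be either $\sigma_\infty(g,\bar g)$ or $d_\infty(p,\bar p)^\theta$ with $\theta\in\,]0,1]$. Then at least one of the following holds.*

(a) *On a neighborhood of $p^0$ in $Q$, the map $\mathcal S$ is single-valued and satisfies $\|\mathcal S(p)-\mathcal S(\bar p)\|\le\ell\Delta(p,\bar p)$ for some $\ell$.*

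(b) *There are sequences $(p^k,x^k)$ and $(\bar p^k,\bar x^k)$ in $\operatorname{gph}\mathcal S|_Q$, both converging to $(p^0,x^0)$, such that $\|x^k-\bar x^k\|>k\Delta(p^k,\bar p^k)$. They have KKT tuples $\kappa^k,\bar\kappa^k\in Z$ that converge to one and the same KKT tuple $\kappa$ for $(p^0,x^0)$.*

*Proof* Suppose that (b) fails. Then $\mathcal S(p^0)=\{x^0\}$. Otherwise this convex set would contain distinct points $x^k\to x^0$, whose KKT tuples may be assumed to converge by Lemma 2.1(a). Then (b) would hold with $p^k=\bar p^k=p^0$ and $\bar x^k=x^{k+1}$.

By Lemma 2.1(a), the KKT tuples for $(p^0,x^0)$ in $Z$ form a compact set. Since (b) fails, this set is covered by the interiors of finitely many closed sets $W_1,\dots,W_M\subset Z$ with the following property. There are $\ell,\varepsilon>0$ such that
$$\|x-\bar x\|\le\ell\Delta(p,\bar p)\tag{5}$$
whenever $(p,x),(\bar p,\bar x)\in\operatorname{gph}\mathcal S|_Q$ lie within $\varepsilon$ of $(p^0,x^0)$ and have KKT tuples in the same $W_j$.

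By Lemma 2.1, there is a ball $U\subset Q$ around $p^0$, of radius less than $\varepsilon$, such that for each $p\in U$:

- SCQ holds and $\emptyset\ne\mathcal S(p)\subset x^0+\varepsilon\mathbb B$;
- every solution has a KKT tuple in some $W_j$.

For $p,\bar p\in Q$, put $p_s:=(1-s)p+s\bar p$, $s\in[0,1]$. We have $d_\infty(p_s,p_{s'})\le d_\infty(p,\bar p)$ and $\Delta(p_s,p_{s'})\le\Delta(p,\bar p)$. In particular, all $p_s$ lie in $U$ if $p$ and $\bar p$ are close enough to $p^0$.

Let $\Gamma_j$ be the set of $(s,y)$ such that $(p_s,y)$ has a KKT tuple in $W_j$. These sets are compact by Lemma 2.1(a), and their union is $\Gamma:=\{(s,y)\mid y\in\mathcal S(p_s)\}$. The set $\Gamma$ is connected. Indeed, its sections are nonempty and convex, so a partition of $\Gamma$ into two nonempty compact sets would project onto such a partition of $[0,1]$.

Consequently, any two points of $\Gamma$ are joined by a chain of at most $M$ steps, each having both ends in one $\Gamma_j$. Applying (5) to each step gives $\|x-\bar x\|\le M\ell\Delta(p,\bar p)$ for all $x\in\mathcal S(p)$ and $\bar x\in\mathcal S(\bar p)$. This proves (a). □

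We close the section with two geometric facts. First, if a map $y$ from an open subset of a Euclidean space into $\Omega$ is differentiable at $s$, then
$$\operatorname{range}y'(s)\perp N_\Omega(y(s)),\tag{6}$$
because $\langle w,y(\cdot)\rangle$ is maximal at $s$ for each $w\in N_\Omega(y(s))$.

The second fact is a local dual form of Asplund's theorem on $k$-extreme and $k$-exposed points [1]. We prove it from Straszewicz's theorem [14, Theorem 18.6]: every extreme point of a closed convex set in a Euclidean space is a limit of exposed points.

**Lemma 2.4** *If $x\in\Omega$ and $G$ is a nonempty face of $N_\Omega(x)$, then $G\subset N_\Omega^{\dim G}(x)$.*

*Proof* We may assume that $x=0$ and $E:=G^\perp\neq\{0\}$. Since $G$ is a cone, $\dim E=n-\dim G$. Fix $v\in G$ and $\varepsilon>0$. The function
$$h(z):=\max_{y\in\Omega}\{\langle z,y\rangle-\tfrac12\|y\|^2\}$$
is convex, nonnegative and differentiable, with $\nabla h=\Pi$. It vanishes exactly on $N_\Omega(0)$. For $e\in E$, put $\psi(e):=h(v+e)$ and $y(e):=\Pi(v+e)$. Then $\nabla\psi(e)$ is the orthogonal projection of $y(e)$ onto $E$.

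The origin is an extreme point of $\operatorname{epi}\psi$. Indeed, if $\pm(e,r)\in\operatorname{epi}\psi$, then $r=0$ and $v\pm e\in N_\Omega(0)$. As $G$ is a face, $v\pm e\in G$, so $e\in E\cap\operatorname{span}G=\{0\}$.

Hence $\operatorname{epi}\psi$ has an exposed point $(e_1,\psi(e_1))$ with $\|e_1\|<\varepsilon$. The only supporting hyperplane there is the tangent one, so $e_1$ is the unique minimizer of $\psi-\langle\nabla\psi(e_1),\cdot\rangle$. For $\xi\in E$ near $\nabla\psi(e_1)$, the minimum of $\psi-\langle\xi,\cdot\rangle$ over $E\cap\varepsilon\operatorname{cl}\mathbb B$ is therefore attained in $E\cap\varepsilon\mathbb B$. Thus $\nabla\psi(E\cap\varepsilon\mathbb B)$ has nonempty interior in $E$.

The maps $y$ and $\nabla\psi:E\to E$ are Lipschitz, and hence differentiable almost everywhere. By the area formula [8], the Jacobian of $\nabla\psi$ is nonzero on a subset of $E\cap\varepsilon\mathbb B$ of positive measure. So there is $e\in E\cap\varepsilon\mathbb B$ at which $y'(e)$ exists and is injective. By (6), $\dim N_\Omega(y(e))\le\dim G$.

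Finally, $\|y(e)\|<\varepsilon$ because $\Pi(v)=0$, and the vector $v+e-y(e)\in N_\Omega(y(e))$ lies within $2\varepsilon$ of $v$. Letting $\varepsilon\downarrow0$ completes the proof. □

## 3 Lipschitz Stability of the Solution Map

Throughout this section, $x^0\in\mathcal S(p^0)$. The link between (N) and stability is the following notion.

**Definition 3.1** Let $\kappa=(u,v,(t_i,u_i,\lambda_i)_{i=1}^q)$ be a KKT tuple for $(p^0,x^0)$. Consider points $(x^k,v^k)$ and $(\bar x^k,\bar v^k)$ of $\operatorname{gph}N_\Omega$, both converging to $(x^0,v)$, with $x^k\ne\bar x^k$. Write
$$\tau_k:=\|\bar x^k-x^k\|,\qquad d^k:=\frac{\bar x^k-x^k}{\tau_k},\qquad\beta_k:=\langle\bar v^k-v^k,\bar x^k-x^k\rangle\ge0 .$$
These points form a *critical sequence* for $\kappa$ if $\langle u_i,d^k\rangle\to0$ for $i=1,\dots,q$.

**Proposition 3.1** *Under SCQ at $p^0$, the following statements are equivalent.*

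(a) *Condition (N) fails.*

(b) *There are a KKT tuple $\kappa$ for $(p^0,x^0)$, points $(x^k,v^k)\to(x^0,v)$ in $\operatorname{gph}N_\Omega$, and unit vectors $e^k\perp N_\Omega(x^k)$ such that $\langle u_i,e^k\rangle\to0$ for all $i$.*

(c) *Some KKT tuple for $(p^0,x^0)$ has a critical sequence.*

*Suppose that they hold. For any gauge with $\omega(s)=o(\sqrt s)$, a critical sequence can be chosen with $\omega(\beta_k)<\tau_k$ for all $k$. If $\Omega$ is polyhedral, one can be chosen with $\bar v^k=v^k$.*

*Proof* (a)⇒(b). Let $T_0$ violate (N). Since subdifferentials are convex, there is a KKT tuple of length $q=|T_0|$ with $v\in N^{n-1-q}_\Omega(x^0)$. Take $(x^k,v^k)$ as in (1). The cone $N_\Omega(x^k)$ and the vectors $u_1,\dots,u_q$ span a proper subspace. Let $e^k$ be a unit vector orthogonal to it.

(b)⇒(a). Put $u_i^k:=u_i-\langle u_i,e^k\rangle e^k$ and $z^k:=v^k+\sum_i\lambda_iu_i^k$. Then $u_i^k\to u_i$ and $z^k\to-u$. For fixed $k$, consider all representations
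$$z^k=w+\sum_{i\in I}\mu_iu_i^k,\qquad I\subset\{1,\dots,q\},\quad\mu_i\ge0,\quad w\in G,\tag{7}$$
where $G$ is a face of $N_\Omega(x^k)$. Choose one that minimizes $|I|+\dim G$.

We claim that $|I|+\dim G\le n-1$. Suppose not. The face $G$ and all the $u_i^k$ lie in the hyperplane $(e^k)^\perp$. Hence there are numbers $\alpha_i$, at least one of them positive, with $\zeta:=\sum_{i\in I}\alpha_iu_i^k\in\operatorname{span}G$. Let $s\geq0$ be the largest number such that $w+s\zeta\in G$ and $\mu_i-s\alpha_i\ge0$ for all $i\in I$. This gives another representation (7). Either one of its coefficients vanishes, or $w+s\zeta$ lies on the relative boundary of $G$, and so in a face of smaller dimension. Both cases contradict minimality.

Denote the chosen data by $w^k$ and $\mu_i^k$, and pass to a subsequence on which $I$ is constant. By Lemma 2.4, $w^k\in N^{n-1-|I|}_\Omega(x^k)$.

For a Slater point $\hat x$, we have $\langle u_i,\hat x-x^0\rangle\le g^0_{t_i}(\hat x)<0$. Therefore, for some $\gamma>0$ and all large $k$,
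$$\gamma\sum_{i\in I}\mu_i^k\le-\sum_{i\in I}\mu_i^k\langle u_i^k,\hat x-x^k\rangle\le-\langle z^k,\hat x-x^k\rangle .$$
So the $\mu_i^k$ are bounded. Passing to the limit in (7) along a subsequence gives
$$-u\in\operatorname{cone}\{u_i\mid i\in I\}+N_\Omega^{n-1-|I|}(x^0).$$
The set $T_0:=\{t_i\mid i\in I\}$ has at most $|I|$ elements, and hence violates (N).

(b)⇒(c). Fix $k$ and write $(x,w,e)$ for $(x^k,v^k,e^k)$. The vector $e$ belongs to the polar of $N_\Omega(x)$, which is the tangent cone. Hence there are $\tilde e_s\to e$ as $s\downarrow0$ with $x+s\tilde e_s\in\Omega$. Define $e_s$ and $w_s$ by
$$x+se_s=\Pi(x+s(w+e)),\qquad w_s:=w+e-e_s\in N_\Omega(x+se_s).$$
Since $\Pi(x+sw)=x$, we have $\|e_s\|\le1$. From $\langle w_s,\tilde e_s-e_s\rangle\le0$ and $\langle w,e_s\rangle\le0=\langle w,e\rangle$, we get
$$\|e-e_s\|^2\le\langle w,e_s-e\rangle+o(1)\le o(1).$$
Thus $e_s\to e$ and $w_s\to w$. Taking $(\bar x^k,\bar v^k):=(x+se_s,w_s)$ with $s=s_k$ small enough, we obtain a critical sequence.

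If $\Omega$ is polyhedral, then $x+se\in\Omega$ for small $s>0$, and $w$ is normal there because $w\perp e$. In this case we can take $(\bar x^k,\bar v^k):=(x+se,w)$.

(c)⇒(b). We use Minty's parametrization [12] of $\operatorname{gph}N_\Omega$, rescaled by $\tau_k$. Fix $k$, and put $\varepsilon_k:=\|\bar v^k-v^k\|$ and $\eta_k:=(2\varepsilon_k+\varepsilon_k^2)^{1/2}\geq\varepsilon_k$. For $s\in[0,1]$, define
$$z(s):=(1-s)(x^k+\tau_kv^k)+s(\bar x^k+\tau_k\bar v^k),\qquad y(s):=\Pi(z(s)),\qquad w(s):=\frac{z(s)-y(s)}{\tau_k}.$$
Then $(y,w)$ is a Lipschitz curve in $\operatorname{gph}N_\Omega$ from $(x^k,v^k)$ to $(\bar x^k,\bar v^k)$. At each point of differentiability,
$$\tau_k^{-1}y'+w'=d^k+\bar v^k-v^k,\qquad\langle y',w'\rangle\ge0,$$
where the inequality comes from the monotonicity of $N_\Omega$. Hence $\|\tau_k^{-1}y'\|^2+\|w'\|^2\le(1+\varepsilon_k)^2$.

Since $\int_0^1\tau_k^{-1}y'\,ds=d^k$, we have $\int_0^1\|\tau_k^{-1}y'\|^2ds\ge1$. It follows that $\int_0^1\|w'\|^2ds\le\eta_k^2$. So there is a point of differentiability $s_k\in\,]0,1[$ with $\|w'(s_k)\|\le\eta_k$, and there
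$$\|y(s_k)-x^k\|\le(1+\varepsilon_k)\tau_k,\qquad\|w(s_k)-v^k\|\le\eta_k,\qquad\|\tau_k^{-1}y'(s_k)-d^k\|\le2\eta_k.\tag{8}$$
Discard the finitely many $k$ with $2\eta_k\ge1$, and put $e^k:=y'(s_k)/\|y'(s_k)\|$. By (6) and (8), the points $(y(s_k),w(s_k))$ and the vectors $e^k$ satisfy (b).

It remains to treat the gauge. For fixed $k$ and $s\downarrow s_k$, the direction of $y(s)-y(s_k)$ tends to $e^k$, and its length is asymptotic to $\|y'(s_k)\|(s-s_k)$. On the other hand,
$$\langle w(s)-w(s_k),y(s)-y(s_k)\rangle=O((s-s_k)^2),$$
so the value of $\omega$ at this number is $o(s-s_k)$. The pairs $(y(s_k),w(s_k))$ and $(y(s),w(s))$, with $s$ close enough to $s_k$, form the required critical sequence. □

The next result passes from perturbed problems to critical sequences and back.

**Proposition 3.2**

(a) *In the situation of Lemma 2.3(b), let $v^k,\bar v^k$ be the normal components of $\kappa^k,\bar\kappa^k$. Then $(x^k,v^k),(\bar x^k,\bar v^k)$ form a critical sequence for $\kappa$, and $\beta_k=O(d_\infty(p^k,\bar p^k))$.*

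(b) *For every critical sequence of a KKT tuple for $(p^0,x^0)$, there are $p^k,\bar p^k\to p^0$ in $P$ such that $x^k\in\mathcal S(p^k)$, $\bar x^k\in\mathcal S(\bar p^k)$ and $d_\infty(p^k,\bar p^k)\le\beta_k$.*

*Proof* (a) We have $g^k_{t_i^k}(x^k)=0$ and $\bar g^k_{t_i^k}(\bar x^k)\le0$. By (2), there is $C$ such that, for large $k$,
$$\langle u_i^k,\bar x^k-x^k\rangle\le g^k_{t_i^k}(\bar x^k)-\bar g^k_{t_i^k}(\bar x^k)\le C\sigma_\infty(g^k,\bar g^k).$$
Symmetrically, $\langle\bar u_i^k,x^k-\bar x^k\rangle\le C\sigma_\infty(g^k,\bar g^k)$. These two estimates are also used in [10].

For either choice of $\Delta$, we have $\sigma_\infty(g^k,\bar g^k)\le\Delta(p^k,\bar p^k)<\tau_k/k$. Since $u_i^k$ and $\bar u_i^k$ have the same limit $u_i$, it follows that $\langle u_i,d^k\rangle\to0$.

The KKT equations give
$$\beta_k=\langle u^k-\bar u^k,\bar x^k-x^k\rangle+\sum_i\lambda_i^k\langle u_i^k,\bar x^k-x^k\rangle+\sum_i\bar\lambda_i^k\langle\bar u_i^k,x^k-\bar x^k\rangle .$$
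The first term is at most $(f^k-\bar f^k)(\bar x^k)-(f^k-\bar f^k)(x^k)\le2C\sigma(f^k,\bar f^k)$. The multipliers are bounded, so $\beta_k=O(d_\infty(p^k,\bar p^k))$.

(b) Put
$$u_i^k:=u_i-\langle u_i,d^k\rangle d^k,\qquad w^k:=-v^k-\sum_i\lambda_iu_i^k,\qquad\bar w^k:=-\bar v^k-\sum_i\lambda_iu_i^k .$$
Then $u_i^k\to u_i$ and $w^k,\bar w^k\to u$. The affine functions
$$A_k(x):=f^0(x^0)+\langle w^k,x-x^k\rangle,\qquad\bar A_k(x):=f^0(x^0)+\langle\bar w^k,x-x^k\rangle$$
satisfy $A_k(x^k)=\bar A_k(x^k)$ and $A_k(\bar x^k)=\bar A_k(\bar x^k)+\beta_k$.

Choose $\varepsilon_k\to0$ such that $f^0-\varepsilon_k\le A_k$ and $\max_tg_t^0\le\varepsilon_k$ at the two points $x^k$ and $\bar x^k$. Define
$$f^k:=\max\{f^0-\varepsilon_k,\ A_k,\ \bar A_k\},\qquad\bar f^k:=\max\{f^0-\varepsilon_k,\ A_k,\ \bar A_k+\beta_k\},$$
$$g_t^k(x):=\max\Big\{g_t^0(x)-\varepsilon_k,\ \max_{1\le i\le q}\big[\langle u_i^k,x-x^k\rangle-k\rho(t,t_i)\big]\Big\},$$
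where the inner maximum is omitted if $q=0$. Let $p^k:=(f^k,g^k)$ and $\bar p^k:=(\bar f^k,g^k)$. Both belong to $P$, and $0\le\bar f^k-f^k\le\beta_k$. Hence $d_\infty(p^k,\bar p^k)\le\beta_k$.

Since $u_i^k\perp d^k$, both $x^k$ and $\bar x^k$ are feasible. At both points, $t_i$ is active and $u_i^k$ is a subgradient of $g^k_{t_i}$. Also $f^k(x^k)=A_k(x^k)$ and $\bar f^k(\bar x^k)=\bar A_k(\bar x^k)+\beta_k$, so $w^k\in\partial f^k(x^k)$ and $\bar w^k\in\partial\bar f^k(\bar x^k)$. The definitions of $w^k$ and $\bar w^k$ are now KKT equations. Thus $x^k\in\mathcal S(p^k)$ and $\bar x^k\in\mathcal S(\bar p^k)$.

To prove convergence, let $K\subset\mathbb R^n$ be compact. On $K$, the functions $A_k$, $\bar A_k$ and $\bar A_k+\beta_k$ converge uniformly to $f^0(x^0)+\langle u,\cdot-x^0\rangle\le f^0$. Hence $f^k,\bar f^k\to f^0$ uniformly on $K$. Likewise, uniformly on $K\times T$,
$$\langle u_i^k,x-x^k\rangle-k\rho(t,t_i)\le g^0_{t_i}(x)-k\rho(t,t_i)+o(1)\le g^0_t(x)+o(1),$$
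because $g^0$ is bounded and uniformly continuous there. Hence $g^k\to g^0$. □

We can now prove the main result.

**Theorem 3.1** *Let $p^0\in P$ and $x^0\in\mathcal S(p^0)$. The following statements about $\mathcal S:P\rightrightarrows\mathbb R^n$ are equivalent.*

(a) *$\mathcal S$ is pseudo-Lipschitz at $(p^0,x^0)$.*

(b) *SCQ holds at $p^0$, and (N) holds.*

(c) *There is $\ell>0$ such that, on a neighborhood of $p^0$, the map $\mathcal S$ is single-valued and*
$$\|\mathcal S(f,g)-\mathcal S(\bar f,\bar g)\|\le\ell\,\sigma_\infty(g,\bar g).$$

(d) *$\mathcal S$ is pseudo-continuous at $(p^0,x^0)$ with some gauge satisfying $\omega(s)=o(\sqrt s)$ as $s\downarrow0$.*

*If $\Omega$ is polyhedral, they are also equivalent to*

(e) *$\mathcal S(p)$ is a singleton for all $p$ near $p^0$.*

*Proof* The implications (c)⇒(a)⇒(d) and (c)⇒(e) are clear.

Assume (b). By Proposition 3.1, no KKT tuple for $(p^0,x^0)$ has a critical sequence. Apply Lemma 2.3 with $Q=P$ and $\Delta=\sigma_\infty$. Its second alternative is excluded by Proposition 3.2(a), so (c) holds.

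Assume (d). Lemma 2.2 gives SCQ. If (N) failed, Proposition 3.1 would provide a critical sequence with $\omega(\beta_k)<\tau_k$. But Proposition 3.2(b) and (4) give $\tau_k\le\omega(\beta_k)$ for large $k$. Hence (b) holds.

Finally, assume (e) with $\Omega$ polyhedral. Solvability at $(f^0,g^0+\varepsilon)$ gives SCQ. If (N) failed, there would be a critical sequence with $\beta_k=0$. Proposition 3.2(b) would then give parameters $p^k=\bar p^k\to p^0$ with two distinct solutions. Hence (b) holds. □

The same tools characterize every Hölder order.

**Theorem 3.2** *Let $\theta\in\,]0,1]$. The map $\mathcal S:P\rightrightarrows\mathbb R^n$ is pseudo-Hölder of order $\theta$ at $(p^0,x^0)$ if and only if the following conditions hold:*

(i) *SCQ holds at $p^0$;*

(ii) *no KKT tuple for $(p^0,x^0)$ has a critical sequence with $\beta_k=o(\tau_k^{1/\theta})$.*

*In that case $\mathcal S$ is single-valued and Hölder continuous of order $\theta$ near $p^0$.*

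*Proof* If $\mathcal S$ is pseudo-Hölder of order $\theta$, then Lemma 2.2 gives (i). By (4) and Proposition 3.2(b), every critical sequence satisfies $\tau_k\le\ell\beta_k^\theta$ for large $k$. This gives (ii).

Conversely, apply Lemma 2.3 with $\Delta=d_\infty^\theta$. By Proposition 3.2(a), its second alternative would produce a critical sequence with $\beta_k=O(d_\infty(p^k,\bar p^k))=o(\tau_k^{1/\theta})$. So the first alternative holds. □

**Remark 3.1** SCQ and (H) together force $x^0\in\operatorname{int}\Omega$. To see this, take a KKT tuple of minimal length. By Carathéodory's theorem and (H), its vectors $u_i$ form a basis of $\mathbb R^n$. Let $w=\sum_i\alpha_iu_i\in N_\Omega(x^0)$.

If some $\alpha_i$ were positive, replacing $(\lambda_i,v)$ by $(\lambda_i-s\alpha_i,v+sw)$ for a suitable $s\geq0$ would shorten the tuple. So all $\alpha_i\le0$. For a Slater point $\hat x$, we have $\langle u_i,\hat x-x^0\rangle<0$ and $\langle w,\hat x-x^0\rangle\le0$, which forces all $\alpha_i=0$. Thus $N_\Omega(x^0)=\{0\}$.

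At interior points, (N) and (H) coincide. Hence [10, Theorem 3.1] is exactly the implication (b)⇒(a) of Theorem 3.1 for $x^0\in\operatorname{int}\Omega$.

For standard sets $\Omega$, condition (N) is explicit.

**Example 3.1** Let $\Omega$ be polyhedral. For $x\in\Omega$ near $x^0$, the cone $N_\Omega(x)$ is one of the finitely many faces of $N_\Omega(x^0)$. Together with Lemma 2.4, this shows that $N^j_\Omega(x^0)$ is the union of the faces of dimension at most $j$. So (N) says that
$$|T_0|+\dim G\ge n$$
whenever a KKT tuple has index set $T_0$ and its normal vector lies in the face $G$.

**Example 3.2** Let $\Omega$ be the cone of positive semidefinite matrices in the space of symmetric $m\times m$ matrices, so that $n=m(m+1)/2$. The cone $N_\Omega(X)=\{-Y\mid Y\succeq0,\ YX=0\}$ has dimension $s(s+1)/2$, where $s=\dim\ker X$.

A normal $-Y$ at $X^0$ of rank $r$ belongs to $N_\Omega^j(X^0)$ exactly when $r(r+1)/2\le j$. Necessity follows from the lower semicontinuity of the rank. For sufficiency, add to $X^0$ small positive multiples of the orthogonal projector onto $\ker Y$. So (N) says that
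$$|T_0|+\frac{r(r+1)}2\ge\frac{m(m+1)}2$$
whenever a KKT tuple has index set $T_0$ and a normal of rank $r$.

The last example exhibits Lipschitz stability at a curved boundary. It also shows that every number in $]0,1/2]$ is the best Hölder order of some problem.

**Example 3.3** Let $r\ge2$ be real, $\varphi(a):=|a|^r$, $\Omega:=\{x\in\mathbb R^2\mid x_2\ge\varphi(x_1)\}$, $T:=[0,1]$ and $x^0:=0$. Then $N^0_\Omega(0)=\{0\}$ and $N^1_\Omega(0)=N_\Omega(0)=\{0\}\times\,]-\infty,0]$.

(a) Let $f^0(x)=x_1+x_2$ and $g_t^0(x)=-x_1-t$. Then $x^0$ is a solution, $(1,2)$ is a Slater point, and $T_{p^0}(x^0)=\{0\}$. The vector $(-1,-1)$ lies neither in $N^1_\Omega(0)$ nor in $\operatorname{cone}\{(-1,0)\}+N^0_\Omega(0)$. So (N) holds and $\mathcal S$ is pseudo-Lipschitz, although (H) fails for $T_0=\{0\}$.

(b) Let $f^0(x)=x_2$ and $g^0\equiv-1$. The only KKT tuple has $q=0$ and $v=(0,-1)$. In a critical sequence we eventually have $x^k=(a_k,\varphi(a_k))$ and $v^k=\mu_k(\varphi'(a_k),-1)$, with $a_k\to0$ and $\mu_k\to1$. The same holds for the barred points.

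The number $\beta_k$ is the sum of the two nonnegative terms $\langle v^k,x^k-\bar x^k\rangle$ and $\langle\bar v^k,\bar x^k-x^k\rangle$. Hence
$$\tau_k\sim|\bar a_k-a_k|,\qquad\beta_k\sim(\varphi'(\bar a_k)-\varphi'(a_k))(\bar a_k-a_k).$$
The last product is at least $r2^{2-r}|\bar a_k-a_k|^r$, and it equals $r|\bar a_k|^r$ when $a_k=0$. By Theorem 3.2, $\mathcal S$ is pseudo-Hölder of order $\theta$ if and only if $\theta\le1/r$. The case $r=2$ shows that $o(\sqrt s)$ cannot be replaced by $O(\sqrt s)$ in Theorem 3.1(d).

## 4 Application to Linear Semi-Infinite Optimization Problems

We identify $P_{\rm lin}$ with the space of triples $p=(c,a,b)$, where $c\in\mathbb R^n$ and the maps $a:T\to\mathbb R^n$ and $b:T\to\mathbb R$ are continuous. The problem becomes
$$(\mathrm{LSI})_p:\quad\min\langle c,x\rangle\quad\text{subject to }x\in\Omega,\ \ \langle a(t),x\rangle\le b(t)\ \ \forall t\in T.$$
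Put $\|p\|:=\max\{\|c\|,\|a\|_\infty,\|b\|_\infty\}$ and $\mathcal S_{\rm lin}:=\mathcal S|_{P_{\rm lin}}$, and take $K_m=m\operatorname{cl}\mathbb B$. Then $d_\infty(p,\bar p)\le3\|p-\bar p\|$. By (2), $\|p-\bar p\|\le4d_\infty(p,\bar p)$ when $d_\infty(p,\bar p)\le1/4$. So the two distances define the same pseudo-Lipschitz property.

Let $p^0=(c_0,a_0,b_0)$. In a KKT tuple for $(p^0,x^0)$, we have $u=c_0$ and $u_i=a_0(t_i)$. Repeated indices can be merged without changing the critical sequences. A tuple with distinct indices is called *simple* if every $t_i$ is an isolated point of $T$ and $u_1,\dots,u_q$ are linearly independent. A tuple of length $0$ is simple. We write $L:=\operatorname{span}\{u_1,\dots,u_q\}$.

**Theorem 4.1** *Let $p^0\in P_{\rm lin}$ and $x^0\in\mathcal S(p^0)$. Then $\mathcal S_{\rm lin}$ is pseudo-Lipschitz at $(p^0,x^0)$ if and only if the following conditions hold, where KKT tuples are taken at $(p^0,x^0)$ and have distinct indices:*

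(i) *SCQ holds at $p^0$;*

(ii) *no nonsimple KKT tuple has a critical sequence;*

(iii) *no simple KKT tuple has a critical sequence with*
$$d(\bar v^k-v^k,L)=o\big(\tau_k+\|\bar v^k-v^k\|\big).\tag{9}$$

*Proof* Throughout, $h^k:=\bar v^k-v^k$, so that $h^k\to0$.

*Sufficiency.* Apply Lemma 2.3 with $Q=P_{\rm lin}$ and $\Delta=d_\infty$, and suppose that its second alternative holds. By Proposition 3.2(a), the limit tuple $\kappa$ has a critical sequence. By (ii), $\kappa$ is simple once repeated indices are merged. Its indices are isolated, so $t_i^k=\bar t_i^k=t_i$ for large $k$, and we merge the same indices in $\kappa^k$ and $\bar\kappa^k$.

Put $\mu_i^k:=\lambda_i^k-\bar\lambda_i^k$. Subtracting the KKT equations and using $\|p^k-\bar p^k\|=o(\tau_k)$, we get
$$h^k=\sum_i\mu_i^ka^k(t_i)+o(\tau_k).$$
The vectors $a^k(t_i)$ converge to the linearly independent vectors $u_i$. Hence $\|\mu^k\|=O(\|h^k\|+\tau_k)$, and (9) follows. This contradicts (iii).

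*Necessity.* Lemma 2.2 gives (i). Suppose that a tuple and a critical sequence violate (ii) or (iii). We first find, after possibly lengthening the tuple, pairwise distinct indices $t_i^k\to t_i$, vectors $u_i^k\to u_i$ and numbers $\mu_i^k\to0$ such that
$$h^k=\sum_i\mu_i^ku_i^k+o(\tau_k).\tag{10}$$
For the original indices we take $t_i^k:=t_i$.

Suppose that (iii) is violated. Write $h^k=\sum_i\mu_i^ku_i+r^k$ with $r^k\perp L$. Then $\mu^k\to0$, and (9) gives $\|r^k\|=o(\tau_k+\|\mu^k\|)$. Take $u_i^k:=u_i$ if $\|\mu^k\|\le\tau_k$, and $u_i^k:=u_i+\mu_i^kr^k/\|\mu^k\|^2$ otherwise. Then $u_i^k\to u_i$ and (10) holds.

Suppose that (ii) is violated. If some $t_j$ is not isolated, append the entry $(t_j,u_j,0)$ to the tuple, and approximate this new index by points of $T$ different from all the original indices. If every index is isolated, the $u_i$ are already dependent. In both cases there is a unit vector $\alpha$ with $\sum_i\alpha_iu_i=0$. Put
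$$\eta_k:=\|h^k\|^{1/2}+1/k,\qquad\mu_i^k:=\eta_k\alpha_i,\qquad u_i^k:=u_i+\alpha_ih^k/\eta_k .$$
Then (10) holds with zero remainder.

We now build the perturbed problems. Let $\lambda_i^k:=\lambda_i+\max\{\mu_i^k,0\}$ and $\bar\lambda_i^k:=\lambda_i+\max\{-\mu_i^k,0\}$, and set
$$c^k:=-v^k-\sum_i\lambda_i^ku_i^k,\qquad\bar c^k:=-\bar v^k-\sum_i\bar\lambda_i^ku_i^k .$$
Both vectors tend to $c_0$, and $c^k-\bar c^k=o(\tau_k)$ by (10).

Choose continuous functions $\phi_i^k:T\to[0,1]$ with disjoint supports, such that $\phi_i^k(t_i^k)=1$ and $\phi_i^k$ is supported within distance $1/k$ of $t_i^k$. Put
$$\phi^k:=\sum_i\phi_i^k,\qquad a^k(t):=a_0(t)+\sum_i\phi_i^k(t)\big(u_i^k-a_0(t_i^k)\big).$$
Then $a^k\to a_0$ uniformly and $a^k(t_i^k)=u_i^k$. Take $\varepsilon_k\to0$ such that $\langle a^k(t),x\rangle\le b_0(t)+\varepsilon_k$ for all $t\in T$ and $x\in\{x^k,\bar x^k\}$. Define
$$b^k(t):=(1-\phi^k(t))(b_0(t)+\varepsilon_k)+\phi^k(t)\langle a^k(t),x^k\rangle,$$
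and define $\bar b^k$ in the same way with $\bar x^k$ in place of $x^k$.

The $t_i$ are active at $x^0$, and $\langle a_0(t_i),d^k\rangle\to0$. Hence $\langle a^k(t),x^k\rangle-b_0(t)$ and $\langle a^k(t),d^k\rangle$ tend to $0$ uniformly on the support of $\phi^k$. Therefore $b^k\to b_0$ uniformly and $\|b^k-\bar b^k\|_\infty=o(\tau_k)$.

The points $x^k$ and $\bar x^k$ are feasible for $p^k:=(c^k,a^k,b^k)$ and $\bar p^k:=(\bar c^k,a^k,\bar b^k)$, respectively, and all the $t_i^k$ are active. By the definitions of $c^k$ and $\bar c^k$, they are solutions. Since $p^k,\bar p^k\to p^0$ and $\|p^k-\bar p^k\|=o(\tau_k)$, this contradicts (4). □

In two broad cases the criterion reduces to the counting condition.

**Corollary 4.1** *Let $p^0\in P_{\rm lin}$ and $x^0\in\mathcal S(p^0)$. Assume one of the following:*

(a) *$\Omega$ is polyhedral;*

(b) *no point of $T_{p^0}(x^0)$ is isolated in $T$, and $-c_0\notin N_\Omega(x^0)$.*

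*Then $\mathcal S_{\rm lin}$ is pseudo-Lipschitz at $(p^0,x^0)$ if and only if SCQ and (N) hold.*

*Proof* Sufficiency follows from Theorem 3.1, and SCQ is necessary by Lemma 2.2. Suppose that SCQ holds and (N) fails. In case (a), Proposition 3.1 gives a critical sequence with $\bar v^k=v^k$, which violates (ii) or (iii) of Theorem 4.1. In case (b), no KKT tuple is simple, so any critical sequence given by Proposition 3.1 violates (ii). □

For $\Omega=\mathbb R^n$, this equivalence can also be obtained by combining [7, Theorem 16] with [10, Theorem 4.1].

Assumptions (a) and (b) cannot both be dropped. In Example 3.3(b) with $r=2$, condition (N) fails. However, $L=\{0\}$ and $\|\bar v^k-v^k\|\ge\beta_k/\tau_k\sim2\tau_k$, so (9) is impossible and $\mathcal S_{\rm lin}$ is pseudo-Lipschitz.

## 5 Concluding Remarks

For a compact metric index set and any fixed closed convex set $\Omega\subset\mathbb R^n$, SCQ and (N) characterize the pseudo-Lipschitz property under convex function perturbations. When they fail, no estimate of order better than $1/2$ holds. The necessity proof uses the full parameter space $P$. For smaller classes of perturbations, SCQ and (N) remain sufficient, but (N) need not be necessary. Theorem 4.1 gives the exact criterion for the class of all linear data.
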